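\documentclass[11pt,letterpaper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{defn}{Definition - Curvature of Demand}

\begin{document}

\title{Two Products Are Enough: Upstream Mergers under Linear Contracts and the Log-Concavity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ide (2024) shows that, under two-part tariffs, a merger of a monopoly retailer's only two suppliers raises their fees if the products are substitutes and lowers them if they are complements. I ask how far this benchmark extends to linear contracts, with quasilinear consumers and retail prices set after bargaining. Without a curvature restriction it fails without bound: whenever suppliers have some bargaining power, a merger of two arbitrarily close substitutes can divide all prices by any given factor and benefit every party, with no synergies. If the demands for the substitutes are log-concave in the price vector, however, a profitable merger must raise some wholesale price. A first-order version holds for mergers to monopoly with any number of products. Log-concavity cannot be weakened to $(-\varepsilon)$-concavity for any $\varepsilon>0$, even with unit-demand consumers. For two complements, a merger can raise all prices even if demands are concave wherever both products are sold.
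\end{abstract}

\noindent Keywords: Upstream Mergers, Linear Contracts, Derived Demand, Log-Concavity, Bargaining.

\noindent \textit{JEL} classifications: D43, L13, L40.

\section{Introduction}

Suppose that a monopoly retailer stocks two competing brands and nothing else, and that their manufacturers merge. The deal creates an upstream monopoly and saves no costs. Few mergers look easier to assess. Even Ide (2024), who shows that consumer substitution is in general an unreliable guide to upstream mergers, proves that it is reliable here when contracts are two-part tariffs. His reversals need a third product.

This paper shows that the third product is unnecessary once contracts are linear, and it identifies the curvature condition on demand that restores the usual prediction.

An example conveys the idea. In the market of Section 2.3, the diversion ratio between the two brands is 31\%. When one manufacturer charges more, the retailer raises both shelf prices, and it raises the rival brand's price enough that the rival sells less. The manufacturers therefore face complementary demands, and they overprice as Cournot's (1838) producers of complements do. Their merger lowers wholesale prices from 12 to 10 and retail prices from 34.75 to 30. The manufacturers, the retailer and consumers all gain.

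Proposition 1 shows that this effect has no bound. For any positive supplier bargaining weight, and with diversion ratios as close to one as desired, the merger can divide all prices and multiply the suppliers' profit by any given factor.

I then look for a restriction that excludes such cases. Proposition 2 shows that it suffices for each demand to be log-concave in the vector of prices, as linear, logit and probit demands are. Two substitutes for consumers are then also substitutes in the retailer's orders. A profitable merger must raise some wholesale price, and a symmetric one raises both under a mild regularity condition. With more products and arbitrary initial ownership, a merger of all the suppliers needs a strictly positive cost saving for the old interior prices to satisfy its first-order conditions.

Proposition 3 shows that this restriction cannot be relaxed along the standard scale of generalised concavity. For every $\varepsilon>0$, there is a population of unit-demand consumers with $(-\varepsilon)$-concave demands for which the merger lowers all prices. Log-concavity of each demand in its own price is not enough either.

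Finally, the asymmetry that Ide finds between complements and substitutes changes sides. His condition on inverse demands protects the usual prediction for complements but not for substitutes. Log-concavity protects it for substitutes but, by Proposition 4, not for complements.

For merger review, the lesson is that retail diversion ratios do not sign the effect of a merger between manufacturers, even a merger to monopoly. A simulation with log-concave demands for substitutes fixes the direction of the pricing pressure from such a merger before any parameter is estimated.

\subsection{Related Literature}

The closest paper is Ide (2024), whose bargaining protocol and timing I keep. The first half of his Proposition 2 is the two-product benchmark studied here. He reports an extension of his results to linear contracts in an online appendix, which I have not seen, so my comparisons are with his main text. The benchmark has antecedents in Horn and Wolinsky (1988), Inderst and Wey (2003) and Baye, von Schlippenbach and Wey (2018).

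Other work shows that contracts matter for upstream mergers. O'Brien and Shaffer (2005) study nonlinear contracts with a monopoly retailer. Froeb, Tschantz and Werden (2007) find that the retail sector can amplify, dampen or absorb a merger's effects. Milliou and Petrakis (2005) obtain procompetitive mergers without efficiencies when downstream firms compete. My examples have one retailer and the same type of contract before and after the merger.

The mechanism belongs to the theory of multiproduct pass-through that began with Edgeworth (1925) and Hotelling (1932). Salinger (1991) applies it to vertical mergers and Moorthy (2005) to retailing, while Koh (2026) relates pass-through to curvature in oligopoly. Armstrong and Vickers (2023) characterise a monopolist's feasible pass-through matrices. It is implicit in this literature that derived and final demands can have opposite cross effects at a given point, and I do not claim that observation. What I add are the equilibrium reversals, their unbounded size, and the log-concavity threshold.

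I borrow several tools. The curvature scale is that of Caplin and Nalebuff (1991), and the compensating cost saving is Werden's (1996). Unit-elastic tails, which create surplus that a linear price cannot capture, are a familiar device (e.g., Kremer and Snyder, 2015).

\section{A Simple Model}

\subsection{The Setting}

\textit{Setup.---} Two suppliers with zero costs each sell one product through a monopoly retailer. Let $z=(q_1+q_2)/2$ be the average quantity. Inverse demands are
\begin{equation}\label{eq:P}
P_i(q)=\Phi(z)-\tau(q_i-z),\qquad \tau>0.
\end{equation}
The function $\Phi$ is continuously differentiable on $[0,\infty)$ with $\Phi'<0$. Marginal revenue $m(z)=(z\Phi(z))'$ is strictly decreasing and eventually negative.

The Jacobian of (\ref{eq:P}) is symmetric with eigenvalues $\Phi'$ and $-\tau$, so these demands come from a strictly concave quasilinear utility. The diversion ratio is $(|\Phi'|-\tau)/(|\Phi'|+\tau)$. The products are therefore strict gross substitutes if $|\Phi'|>\tau$ everywhere, and strict gross complements if $|\Phi'|<\tau$ everywhere.

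Wholesale prices $w=(w_1,w_2)\ge0$ are negotiated first, and there are no fixed fees. The retailer then chooses retail prices or, equivalently, quantities.

\medskip
\noindent\textit{Payoffs.---} Let $R(q)=\sum_i q_iP_i(q)$. The retailer earns $\Pi(w)=\max_{q\ge0}\{R(q)-w\cdot q\}$, and the maximiser $Q(w)$ is its \emph{derived demand}. I write $w_i=\infty$ when product $i$ is not stocked. Supplier $i$ earns $\pi_i(w)=w_iQ_i(w)$. The retailer's gain from trading with supplier 1 is $\Delta_1(w)=\Pi(w)-\Pi(\infty,w_2)$, and similarly for supplier 2.

The retailer's bargaining weight is $\beta\in[0,1)$, where $\beta=0$ means that suppliers post prices. The Nash products before and after the merger are
\[
N_i=\Delta_i^{\beta}\,\pi_i^{1-\beta},\qquad N=\Pi^{\beta}(\pi_1+\pi_2)^{1-\beta}.
\]
A \emph{pre-merger outcome} is a vector $w$ at which each supplier earns a positive profit and each $w_i$ maximises $N_i$ given $w_j$. A \emph{post-merger outcome} maximises $N$. All maxima are global.

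\subsection{A Brief Discussion}

\textit{Two Channels.---} Define the interaction between the products in the retailer's profit by
\[
I(w)=\Pi(w)-\Pi(w_1,\infty)-\Pi(\infty,w_2).
\]
Its cross derivative is $I_{12}=-\partial Q_1/\partial w_2$. Under two-part tariffs, the merger changes total fees by $-(1-\beta)I$, evaluated at marginal cost. Ide's benchmark says that gross substitutes give $I<0$ and gross complements give $I>0$.

Now take a symmetric pre-merger outcome $(v,v)$ under linear contracts, at which $Q$ is differentiable. Subtracting the condition $\partial\log N_1/\partial w_1=0$ from the derivative of $\log N$, and using $\Pi-2\Delta_1=-I$, gives
\begin{equation}\label{eq:E}
\frac{d}{dv}\log N(v,v)=-\frac{\beta Q_1}{\Pi\Delta_1}\,I-\frac{1-\beta}{Q_1}\,I_{12}.
\end{equation}
The first term is the change in bargaining leverage. The second is the pricing externality between the suppliers. Gross substitutability signs $I$ but leaves $I_{12}$ free.

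\medskip
\noindent\textit{Derived Demands.---} Here $R(q)=2z\Phi(z)-\tau(q_1-q_2)^2/2$, which is strictly concave. Let $Z$ be the inverse of $m$, set to zero above $m(0)$, and let $\bar w=(w_1+w_2)/2$. The retailer's first-order conditions give
\begin{equation}\label{eq:Q}
Q_i(w)=Z(\bar w)-\frac{w_i-w_j}{4\tau}
\end{equation}
whenever this is nonnegative for both products. Otherwise the dearer product is not sold. In all cases,
\begin{equation}\label{eq:joint}
\pi_1+\pi_2=q\cdot\nabla R(q)=2z\,m(z)-\tau(q_1-q_2)^2\quad\text{at } q=Q(w).
\end{equation}
By (\ref{eq:Q}), derived demands are complements where $|m'|<2\tau$. This is compatible with $|\Phi'|>\tau$, because adding a term $C/z$ to $\Phi$ makes it steeper without changing $m$.

\subsection{A Merger of Two Substitutes Can Lower Every Price}

Let $\beta=0$ and $\tau=3$. Let $\Phi(z)=20-z+75/z$ on $[1,6]$, continued along its tangent lines outside that interval. Then $|\Phi'|\ge37/12>3$, so the products are strict gross substitutes. Marginal revenue is
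\[
m(z)=170-152z\ \text{ on }[0,1],\qquad 20-2z\ \text{ on }[1,6],\qquad 8-\tfrac{37}{6}(z-6)\ \text{ on }[6,\infty).
\]

Before the merger, suppose that $w_2=12$. Then $Q_1\le\max\{0,8-w_1/3\}$, with equality at $w_1=12$. Hence $(12,12)$ is an outcome.

It is the only one. The one-sided slopes of (\ref{eq:Q}) in $w_i$ lie in $[-1/3,-1/12]$, so any outcome has $3q_i\le w_i\le12q_i$. Thus $3z\le m(z)\le12z$, which forces $1<z\le4$. In that range the first-order conditions are $w_i=3q_i$, and with (\ref{eq:Q}) they give $q_1=q_2=4$.

After the merger, the supplier maximises (\ref{eq:joint}). We have $z\,m(z)\le170^2/608<48$ on $[0,1]$ and $z\,m(z)\le48$ on $[6,\infty)$. On $[1,6]$ the maximum is 50, at $z=5$. The two outcomes are as follows.

\begin{center}
\begin{tabular}{lccccc}
\hline
 & Wholesale price & Retail price & Quantity & Suppliers' profit & Retailer's profit\\
\hline
Before & 12 & 34.75 & 4 & 96 & 182\\
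After & 10 & 30 & 5 & 100 & 200\\
\hline
\end{tabular}
\end{center}

The same family of demands yields reversals of any size, for any bargaining weight.

\begin{prop}\label{prop:unbounded}
Fix $\beta\in[0,1)$ and $L>1$. There is a market of the form (\ref{eq:P}) whose diversion ratio exceeds $1-1/L$ wherever both products are sold, and in which pre- and post-merger outcomes exist. Moving from any pre-merger outcome to any post-merger outcome:
\begin{itemize}
\item divides each wholesale price and each retail price by more than $L$;
\item multiplies the suppliers' joint profit by more than $L$;
\item strictly benefits the retailer and consumers.
\end{itemize}
\end{prop}

\begin{proof} See Appendix A.1. \end{proof}

\subsection{Implications}

These markets have finite choke prices and a strictly concave retailer's problem. Under two-part tariffs, Ide's benchmark applies to them and the merger raises fees. The form of the contract alone reverses the prediction.

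Moreover, a merger that lowers fees under two-part tariffs hurts the merging firms, so they have no reason to propose it without some other gain. The mergers in Proposition \ref{prop:unbounded} are profitable. The construction does obtain large values of $L$ from very convex demand, which raises the question of how much convexity a reversal needs.

\section{The General Result}

\subsection{The Model}

\textit{Setup.---} There are $n\ge2$ products with unit costs $c_i\ge0$. Quantities lie in a set $X$, which is either $\mathbb R^n_+$ or, for market shares, $\{q\ge0:\sum_iq_i<1\}$. Consumers are quasilinear. Thus $P=\nabla u$ on the interior of $X$, where $u$ is twice continuously differentiable and $B=-\nabla^2u$ is positive definite. Demand $D$ is the inverse of $P$. Each revenue $q_iP_i(q)$ extends continuously to $X$ and vanishes when $q_i=0$.

Wholesale prices satisfy $w_i\in[c_i,\infty]$, and I assume that the retailer has a unique optimum $Q(w)$ for each such $w$. Conditions on derivatives of demand are imposed only where all products are sold. In particular, \emph{strict gross substitutes} (\emph{complements}) means that $\partial D_i/\partial p_j>0$ ($<0$) there for all $i\ne j$.

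\medskip
\noindent\textit{Payoffs.---} Before the merger, the products are partitioned among at least two suppliers. The owner of a set $S$ earns $\pi_S=\sum_{i\in S}(w_i-c_i)Q_i$, and $\Delta_S$ is the retailer's loss from dropping all of $S$. The merger unites all the suppliers. Outcomes are defined as in Section 2, and (\ref{eq:E}) continues to hold in symmetric two-product markets. A pre-merger outcome is \emph{regular} if every product has a positive quantity and wholesale margin, and $Q$ is differentiable there.

\begin{defn}
For $\varepsilon\ge0$, demands are \emph{$(-\varepsilon)$-concave} if they are twice continuously differentiable and, for each $i$, the matrix
\[
(1+\varepsilon)\frac{\nabla D_i\nabla D_i^{\top}}{D_i}-\nabla^2D_i
\]
is positive semidefinite. When $\varepsilon=0$, they are \emph{log-concave}.
\end{defn}

For $\varepsilon>0$, this says that $D_i^{-\varepsilon}$ is locally convex in the price vector. Linear demands are log-concave. So are smooth discrete-choice demands when utility is valuation minus price and valuations have a log-concave density (Caplin and Nalebuff, 1991).

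\subsection{Main Results}

\begin{prop}\label{prop:lc}
Suppose that products are strict gross substitutes and demands are log-concave. Let $\beta\in[0,1)$.
\begin{itemize}
\item[(a)] Let $n\ge2$, and let $w$ be a regular pre-merger outcome. If $w$ satisfies the post-merger first-order conditions when unit costs are $\hat c$, then $(c-\hat c)\cdot Q(w)>0$.
\item[(b)] Let $n=2$. Then $Q_i$ is nondecreasing in $w_j$ for $j\neq i$. Moreover, a merger that raises the suppliers' joint profit raises at least one wholesale price.
\item[(c)] Let $n=2$. If the market and both outcomes are symmetric, and the pre-merger outcome is regular, then the merger strictly raises wholesale and retail prices.
\end{itemize}
\end{prop}

\begin{proof} See Appendix A.2. \end{proof}

Part (a) is a first-order statement. Parts (b) and (c) compare actual outcomes at unchanged costs, and they need no concavity of the Nash products.

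The idea is easiest to see with two products. Slutsky symmetry allows the cross derivative of revenue to be written as
\[
\frac{\partial^2R}{\partial q_1\partial q_2}
=\frac{\partial}{\partial q_1}\left(q_1\frac{\partial P_2}{\partial q_1}\right)
+\frac{\partial}{\partial q_2}\left(q_2\frac{\partial P_1}{\partial q_2}\right).
\]
For substitutes, log-concavity of the demands makes each price a concave function of log quantities. Both terms are then nonpositive. Selling more of one product lowers the marginal revenue of the other, so the retailer treats them as substitutes at the margin.

The next result shows that the curvature bound has no slack.

\begin{prop}\label{prop:sharp}
For every $\varepsilon>0$ and $\beta\in[0,1)$, there is a symmetric two-product market with strict gross substitutes and $(-\varepsilon)$-concave demands such that:
\begin{itemize}
\item at all prices above cost, demands come from a population of unit-demand consumers;
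\item the pre- and post-merger outcomes are unique and symmetric, and the former is regular;
\item the merger strictly lowers both wholesale prices and both retail prices.
\end{itemize}
When $\beta=0$, the merger also strictly raises the suppliers' joint profit.
\end{prop}

\begin{proof} See Appendix A.3. \end{proof}

Thus the guarantees in parts (b) and (c) hold throughout the class of $(-\varepsilon)$-concave demands if and only if $\varepsilon=0$. Two other natural extensions fail as well.

\begin{prop}\label{prop:comp}
For every $\beta\in[0,1)$, there are symmetric two-product markets of each of the following kinds, with unique and symmetric outcomes and a regular pre-merger outcome.
\begin{itemize}
\item[(a)] Products are strict gross complements, demands are concave in the price vector wherever both are sold, and the merger strictly raises all prices.
\item[(b)] Products are strict gross substitutes, each demand is log-concave in its own price wherever both are sold, and the merger strictly lowers all prices.
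\end{itemize}
When $\beta=0$, both mergers strictly raise the suppliers' joint profit.
\end{prop}

\begin{proof} See Appendix B. \end{proof}

The markets in Propositions \ref{prop:sharp} and \ref{prop:comp} are small perturbations of independent demands. They establish the sign of the effect, and their price changes are small.

\section{Conclusions}

Under linear contracts, a merger's effect depends on how the retailer's orders respond to wholesale prices, and consumer substitution does not determine that response. Two products are enough for a merger of close substitutes to lower prices by any factor. Log-concavity in the whole price vector restores the usual prediction for two substitutes, and no weaker condition on the Caplin--Nalebuff scale does. It gives no such protection to complements.

The positive result covers mergers that span the retailer's entire portfolio. When other suppliers remain, Ide's spillovers operate alongside the pass-through effect studied here, and Proposition \ref{prop:lc} is silent. The largest price reduction possible for a given $\varepsilon>0$ also remains to be determined.

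\appendix
\begin{center}\Large\textsc{Appendix}\end{center}

\section{Proofs}

\subsection{Proof of Proposition 1}

\textit{The market.} For $\lambda\in(0,1)$, let
\[
\eta=1+\frac{1-\beta}{\lambda},\qquad Z_0(v)=(1+v)^{-\eta},\qquad W=\frac{\lambda}{1-\lambda}.
\]
The function $vZ_0(v)$ has a single peak, at $v_0=\lambda/(1-\beta)$, and vanishes at infinity. As $\lambda\to1$, we have $\eta\to2-\beta>1$, $v_0\to1/(1-\beta)$ and $W\to\infty$. I can therefore fix $\lambda$ so that
\begin{equation}\label{eq:lambda}
W>Lv_0\qquad\text{and}\qquad v_0Z_0(v_0)>L\,WZ_0(W).
\end{equation}
These imply $Z_0(v_0)>LZ_0(W)$. For $\tau\ge2$, $0<\zeta\le\tau^{-2}$ and $v\ge0$, define
\[
Z(v)=\max\left\{0,\ Z_0(v)+\frac{1}{\tau(1+v)}-\zeta\right\},\qquad V(v)=\int_v^\infty Z(s)\,ds .
\]
Note that $Z\le2$, and that $Z$ is convex with bounded support.

Let $m$ be the inverse of the decreasing part of $Z$. Put $\Phi(z)=z^{-1}\int_0^zm$ on $[0,Z(0)]$, and continue $\Phi$ along its tangent line thereafter. This is a market of the form (\ref{eq:P}). At $z=Z(v)>0$ we have $\int_0^zm=vz+V(v)$, so
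\begin{equation}\label{eq:Phi}
\Phi(z)=v+\frac{V(v)}{Z(v)},\qquad -\Phi'(z)=\frac{V(v)}{Z(v)^2},\qquad \Pi(v,v)=2V(v).
\end{equation}

I use two limits. As $\tau\to\infty$, $vZ(v)\to vZ_0(v)$ uniformly in $v$ and $\zeta$, because the difference is at most $1/\tau+\min\{v/\tau^2,vZ_0(v)\}$ in absolute value. For fixed $\tau$, as $\zeta\to0$, $V(0)\to\infty$, while $0\le V(0)-V(v)\le2v$. I first choose $\tau$ large and then $\zeta$ small.

\medskip
\noindent\textit{Step 1: Before the merger.} All limits in this step are as $\tau\to\infty$, uniformly in $\zeta$ and in $w_j\in[0,4W]$. For large $\tau$, $Q_i$ is the positive part of (\ref{eq:Q}) for every $w_i\ge0$. On bounded sets of $w_i$, it converges to $Z_0(\bar w)$ together with its derivatives.

For $w_i\ge w_j$, we have $Q_i\le Z(w_i/2)$, and $Q_i=0$ once $w_i\ge w_j+8\tau$. Hence the term $1/(\tau(1+v))$ in $Z$ contributes $O(1/\tau)$ to $\pi_i$ and $O(\tau^{-1}\log\tau)$ to $\Delta_i=\int_{w_i}^\infty Q_i(s,w_j)\,ds$. Since $Z_0$ is integrable and $vZ_0(v)$ vanishes at infinity, it follows that
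\[
\pi_i\to w_iZ_0(\bar w),\qquad \Delta_i\to\frac{2}{\eta-1}(1+\bar w)^{1-\eta}
\]
uniformly in $w_i\ge0$. So $N_i$ converges uniformly to a constant multiple of
\[
w_i^{1-\beta}(2+w_i+w_j)^{\beta-\eta},
\]
and its first two derivatives in $w_i$ converge on compact subsets of $(0,\infty)$.

The limit vanishes at $0$ and at $\infty$, and its logarithm has a negative second derivative in $\log w_i$. Its unique maximiser is $\lambda(2+w_j)=2W+\lambda(w_j-2W)$. For large $\tau$, therefore, $N_i$ has a unique maximiser $r(w_j)$, which is continuous on $[0,4W]$ and satisfies
\begin{equation}\label{eq:BR}
|r(w_j)-2W|\le\lambda|w_j-2W|+(1-\lambda)W .
\end{equation}
Thus $r$ maps $[W,3W]$ into itself, and a fixed point gives a pre-merger outcome.

Suppose that some outcome had $w_j<W$. By (\ref{eq:BR}), $w_i\in[0,4W]$, so (\ref{eq:BR}) applies to both prices. Then $e=\max_l|w_l-2W|$ satisfies $e\le\lambda e+(1-\lambda)W$. This gives $e\le W$, a contradiction. Every pre-merger outcome therefore has $w_1,w_2\ge W$. By (\ref{eq:joint}), (\ref{eq:Phi}) and $|q_i-z|\le2$, it also has
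\begin{equation}\label{eq:pre}
\pi_1+\pi_2\le2WZ_0(W)+\frac2\tau,\qquad P_i\ge\frac{V(W)}{Z(W)}-2\tau .
\end{equation}

\medskip
\noindent\textit{Step 2: After the merger.} An outcome exists because $N$ is continuous and choke prices are finite. Write $\approx$ for equality up to an error that vanishes when first $\zeta\to0$ and then $\tau\to\infty$.

Let $v^*$ maximise $vZ(v)$, so that $v^*\approx v_0$. Compare a post-merger outcome with $(v^*,v^*)$. Since $\Pi\le2V(0)$ everywhere, the outcome satisfies
\[
\pi_1+\pi_2\ge2v^*Z(v^*)\left(\frac{V(v^*)}{V(0)}\right)^{\beta/(1-\beta)} .
\]
For fixed large $\tau$, the last factor tends to one as $\zeta\to0$. By (\ref{eq:joint}), $q_1-q_2\to0$ and $z\,m(z)$ approaches its maximum. Hence $m(z)\approx v_0$, both products are sold, and $w_1-w_2=-2\tau(q_1-q_2)\to0$. Using (\ref{eq:Phi}),
\[
w_i\approx v_0,\qquad \pi_1+\pi_2\approx2v_0Z_0(v_0),\qquad \frac{P_i}{V(0)}\approx\frac1{Z_0(v_0)} .
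\]
The lower bound on $P_i$ in (\ref{eq:pre}), divided by $V(0)$, is $\approx1/Z_0(W)$. The first two claims now follow from (\ref{eq:lambda}). The retailer gains because both wholesale prices fall, and consumers gain because both retail prices fall.

\medskip
\noindent\textit{Step 3: Diversion.} The function $Z$ lies above its tangents, so $V\ge Z^2/(2|Z'|)$ where $Z>0$. Also $|Z'(v)|\le(\eta+1)(1+v)^{-2}$. By (\ref{eq:Phi}),
\[
|\Phi'(Z(v))|\ge\max\left\{\frac{(1+v)^2}{2(\eta+1)},\ \frac{V(0)-2v}{4}\right\}.
\]
For fixed $\tau$, the infimum of the right-hand side over $v$ tends to infinity as $\zeta\to0$. The tangent continuation inherits this bound. Hence the diversion ratio tends to one uniformly. \hfill$\square$

\subsection{Proof of Proposition 2}

I begin with two lemmas, both under the hypotheses of the proposition. The matrix $B^{-1}=-\nabla D$ is positive definite with negative off-diagonal entries. Every entry of its inverse $B$ is therefore positive. Let $M=-\nabla^2R$.

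\begin{lem}\label{lem:cut}
Let $q$ be interior, and let $S$ be a nonempty proper set of products. Write $q=x+y$, where $x$ is supported on $S$ and $y$ on its complement. Then $x^\top M(q)\,y>0$.
\end{lem}

\begin{proof}
Let $T$ be the third derivative of $u$ at $q$, a symmetric trilinear form. Let $G_l=\nabla D_l\nabla D_l^\top/D_l-\nabla^2D_l$, which is positive semidefinite. Differentiate $D(P(q))=q$ in directions $a$ and $a'$. Since $\nabla D_l\cdot Ba=-a_l$, this gives, for each $k$,
\[
a^\top(\nabla^2P_k)\,a'=\sum_lB_{kl}\,(Ba)^\top(\nabla^2D_l)(Ba')
=\sum_lB_{kl}\left[\frac{a_la'_l}{q_l}-(Ba)^\top G_l(Ba')\right].
\]
Equivalently, for any third direction $a''$,
\begin{equation}\label{eq:T}
T(a,a',a'')=\sum_l(Ba'')_l\left[\frac{a_la'_l}{q_l}-(Ba)^\top G_l(Ba')\right].
\end{equation}
Take $(a,a',a'')=(x,x,y)$. Since $x_l^2/q_l=x_l$ and $(By)_l>0$, we get $T(x,x,y)\le x^\top By$.

This inequality is strict. Equality would force $G_lBx=0$ for every $l$. Because $x_ly_l=0$, (\ref{eq:T}) would then give $T(x,y,x)=0$, contradicting $T(x,x,y)=x^\top By>0$.

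In the same way, $T(y,y,x)<x^\top By$. Finally, $R=q\cdot\nabla u$ gives
\[
x^\top My=2x^\top By-T(x,y,q)=2x^\top By-T(x,x,y)-T(y,y,x)>0.\qedhere
\]
\end{proof}

The next lemma is the argument behind Ide's two-product result, applied to a partition.

\begin{lem}\label{lem:lev}
If all products are sold at $w$, then $\sum_S\Delta_S(w)\le\Pi(w)$, where the sum is over suppliers.
\end{lem}

\begin{proof}
Let $q=Q(w)$. After losing $S$, the retailer can keep the other quantities unchanged. Their prices do not fall, since $B$ has positive entries. Hence $\Delta_S\le\sum_{i\in S}(P_i(q)-w_i)q_i$. Now sum over $S$.
\end{proof}

\noindent\textit{Part (a).} Let $q=Q(w)$. Differentiating $\nabla R(Q(w))=w$ shows that $M$ is invertible and $\nabla Q=-M^{-1}$. By the retailer's second-order condition, $M$ is positive definite. Each $\Delta_S$ is positive because the retailer's optimum is unique.

Put $b=\beta/(1-\beta)$. The first-order conditions of the negotiation over $S$ are
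\[
(M^{-1})_{SS}\,(w-c)_S=\left(1-\frac{b\,\pi_S}{\Delta_S}\right)q_S .
\]
Solve for $(w-c)_S$ and multiply by $q_S$. This gives $\pi_S=F(K_S,\Delta_S)$, where
\[
K_S=q_S^\top\big[(M^{-1})_{SS}\big]^{-1}q_S,\qquad F(K,\Delta)=\left(\frac1K+\frac b\Delta\right)^{-1}.
\]
The same calculation for the merged firm gives $(w-\hat c)\cdot q=F(K,\Pi)$, with $K=q^\top Mq$. Its conditions hold exactly when $\hat c=w-Mq/(1+bK/\Pi)$.

The matrix $[(M^{-1})_{SS}]^{-1}$ is a Schur complement of $M$, so $K_S\le q_S^\top M_{SS}\,q_S$. By Lemma \ref{lem:cut}, the latter is strictly less than $q_S\cdot(Mq)_S$. Hence $\sum_SK_S<K$.

The function $F$ is concave and homogeneous of degree one, and so is superadditive. It is strictly increasing in $K$ and nondecreasing in $\Delta$. With Lemma \ref{lem:lev},
\[
(w-c)\cdot q=\sum_SF(K_S,\Delta_S)\le F\Big(\sum_SK_S,\sum_S\Delta_S\Big)<F(K,\Pi)=(w-\hat c)\cdot q .
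\]

\medskip
\noindent\textit{Part (b).} Lemma \ref{lem:cut} gives $\partial^2R/\partial q_1\partial q_2<0$ on the interior of $X$. By integration and continuity, for all $q'\le q$ in $X$,
\begin{equation}\label{eq:sub}
R(q_1',q_2)+R(q_1,q_2')\ge R(q)+R(q').
\end{equation}
Let $q=Q(w_1,w_2)$ and $q'=Q(w_1,w_2')$, where $w_2'>w_2$. Revealed preference gives $q_2'\le q_2$. Suppose that $q_1'<q_1$. Choosing $(q_1',q_2)$ at the first price vector and $(q_1,q_2')$ at the second leaves the sum of wholesale payments unchanged. By (\ref{eq:sub}), both choices are then optimal, contradicting uniqueness. So $Q_1$ is nondecreasing in $w_2$, and likewise $Q_2$ in $w_1$.

Now let $w$ be a pre-merger outcome, and let $c\le w'\le w$. We have $N_1(w_1',w_2)\le N_1(w)$ and $\Delta_1(w_1',w_2)\ge\Delta_1(w)>0$. Therefore
\[
\pi_1(w')\le\pi_1(w_1',w_2)\le\pi_1(w).
\]
The same holds for supplier 2. Joint profit thus cannot rise unless some wholesale price does.

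\medskip
\noindent\textit{Part (c).} Let $(v,v)$ be the pre-merger outcome. For a feasible $v'<v$, put $\gamma=\Pi(v',v)-\Pi(v,v)$. By part (b) and symmetry,
\[
\Pi(v',v')-\Pi(v',v)=\int_{v'}^vQ_2(v',s)\,ds\le\int_{v'}^vQ_2(v,s)\,ds=\gamma .
\]
Lemma \ref{lem:lev} then gives
\[
\frac{\Pi(v',v')}{\Pi(v,v)}\le1+\frac{2\gamma}{\Pi(v,v)}\le1+\frac{\gamma}{\Delta_1(v,v)}=\frac{\Delta_1(v',v)}{\Delta_1(v,v)} .
\]
Also $\pi_1(v',v')\le\pi_1(v',v)$. Hence
\[
\frac{N(v',v')}{N(v,v)}\le\frac{N_1(v',v)}{N_1(v,v)}\le1.
\]

At $(v,v)$, Lemma \ref{lem:lev} gives $I\le0$, and Lemma \ref{lem:cut} gives $I_{12}=(M^{-1})_{12}<0$. By (\ref{eq:E}), some higher common price yields a strictly larger $N$. So the post-merger wholesale price exceeds $v$.

By revealed preference, the common quantity falls. It falls strictly, because $\nabla R(q)=w$ at both outcomes. Retail prices therefore rise. \hfill$\square$

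\subsection{Proof of Proposition 3}

I first show that, near independent demands, the local expression (\ref{eq:E}) determines the global comparison.

\begin{lem}\label{lem:pert}
Consider symmetric two-product markets with unit cost $c$, indexed by $\delta$ in an interval containing $0$. Assume the following.
\begin{itemize}
\item[(i)] At $\delta=0$, $\Pi(w)=\psi(w_1)+\psi(w_2)$ and $\pi_i(w)=g(\psi(w_i))$. The function $\psi$ is continuous with $\psi(c)>0=\psi(\infty)$, and it is smooth with $\psi'<0$ where it is positive. The function $g$ is continuous on $[0,\psi(c)]$, zero at both ends, and smooth with $g''<0$ in between.
\item[(ii)] As $\delta\to0$, $\Pi$ and $\pi_i$ converge to these functions uniformly on $[c,\infty]^2$.
\item[(iii)] $\Pi(w)$ and $\Pi(w_1,\infty)$ are smooth in $(w,\delta)$ near $(w_0,w_0,0)$, where $w_0$ maximises $\psi^\beta g(\psi)^{1-\beta}$.
\end{itemize}
Let $\phi=\partial I/\partial\delta$ at $\delta=0$, and suppose that
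\[
\Gamma=(1-\beta)\,\phi_{12}(w_0,w_0)+\frac\beta2\left(\frac{\psi'(w_0)}{\psi(w_0)}\right)^2\phi(w_0,w_0)\ne0 .
\]
Then, for small $\delta\ne0$, both outcomes are unique and symmetric, and the pre-merger outcome is regular. The change in every wholesale and retail price has the sign of $-\delta\Gamma$. If $\beta=0$, the merger strictly raises joint profit.
\end{lem}

\begin{proof}
At $\delta=0$, use $\psi(w_1)$ and $\psi(w_2)$ as coordinates. Then $\log N_i$ depends only on the $i$th coordinate and has a negative second derivative. The function $\log N$ is symmetric and strictly concave, with a negative definite Hessian in the interior. So $w_0$ and $(w_0,w_0)$ are their unique maximisers, and both are interior and nondegenerate.

By (iii), there is a closed interval $U$ around $w_0$ such that, on $U^2$ and for small $\delta$:
\begin{itemize}
\item $\log N$ is strictly concave;
\item $\partial^2\log N_i/\partial w_i^2$ is negative and bounded away from zero;
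\item $\partial^2\log N_i/\partial w_1\partial w_2=O(\delta)$.
\end{itemize}
By (ii), for small $\delta$, prices outside the interior of $U$ do worse than $w_0$ in $N_i$, whatever $w_j$ is. Likewise, vectors outside $U^2$ do worse than $(w_0,w_0)$ in $N$. Best responses are therefore contractions of $U$. Both outcomes exist, are unique and hence symmetric, and tend to $(w_0,w_0)$.

At $\delta=0$ we have $I\equiv0$, $\Pi=2\psi$, $\Delta_1=\psi$ and $Q_1=-\psi'$ on the diagonal. So (\ref{eq:E}), evaluated at the pre-merger outcome, equals $(-\delta\Gamma+o(\delta))/Q_1$. Concavity of $\log N$ on $U^2$ gives the sign of the wholesale price change. Retail prices move in the same direction, by the last paragraph of Appendix A.2, which uses only that $B$ is positive definite. When $\beta=0$, $N$ is joint profit, and its unique maximiser differs from the pre-merger outcome.
\end{proof}

\noindent\textit{The market.} Let $c=1$, fix $\eta>\max\{1,1/\varepsilon\}$, and put
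\[
\rho=\frac{\eta}{\eta-1},\qquad w_0=\frac{\eta-\beta}{\eta-1},\qquad p_0=\rho w_0 .
\]
Take a smooth function $k>0$ on $[0,\infty)$, with $k'<0$, that is proportional to $e^{-p}$ for large $p$. Let $h(p)=\int_p^\infty k$. Choose $k$ so that
\begin{equation}\label{eq:k}
k(p_0)=1,\qquad k'(p_0)=-\frac1{2p_0},\qquad \frac{\beta\eta\,h(p_0)}{p_0}<\frac{(1-\beta)\rho^2}{\eta}.
\end{equation}
The last condition holds if $k$ falls fast enough just to the right of $p_0$. For small $\delta\ge0$, define on $(0,\infty]^2$
\[
D_i(p)=p_i^{-\eta}-\delta\,k(p_i)\,h(p_j).
\]
Write $k_i=k(p_i)$, and similarly $k_i'$ and $h_i$. Any derivative of $h$, multiplied by any nonnegative power of $p$, is bounded. The ratio $|k'|/k$ is bounded above and away from zero. These facts make the estimates below uniform in prices.

The Jacobian of $D$ is symmetric. Its diagonal entries are $-\eta p_i^{-\eta-1}(1+O(\delta))$, and its off-diagonal entries are $\delta k_1k_2$. It is negative definite for small $\delta$, and the products are strict gross substitutes for $\delta>0$. In particular, $D$ is injective. Since $D_i=p_i^{-\eta}(1+O(\delta))$, it is also proper, and so it is a diffeomorphism of $(0,\infty)^2$. It extends to a homeomorphism from $(0,\infty]^2$ onto $\mathbb R^2_+$, and $p_iD_i\to0$ as $p_i\to\infty$.

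\medskip
\noindent\textit{Step 1: Curvature.} Let $G=(1+\varepsilon)\nabla D_1\nabla D_1^\top/D_1-\nabla^2D_1$. Direct calculation gives
\[
G_{11}=p_1^{-\eta-2}\big[\eta(\varepsilon\eta-1)+O(\delta)\big],\qquad
G_{22}\ge\delta k_1|k_2'|,\qquad
G_{12}=O\big(\delta k_1k_2(1+1/p_1)\big).
\]
For small $\delta>0$, the diagonal entries are positive, and
\[
\frac{G_{12}^2}{G_{11}G_{22}}=O\big(\delta k_1k_2\,p_1^\eta(1+p_1)^2\big)=O(\delta).
\]
So demands are $(-\varepsilon)$-concave at all positive prices.

\medskip
\noindent\textit{Step 2: Unit demands.} Take consumers whose valuations $(v_1,v_2)\in(0,\infty)^2$ have density $-\delta[k'(v_1)k(v_2)+k(v_1)k'(v_2)]$. For each $i$, add consumers who value only product $i$, so that the total density of $v_i$ on $[1,\infty)$ is $\eta v_i^{-\eta-1}$. The added density is positive for small $\delta$, and the total mass is finite.

For $p_1,p_2\ge1$, a mass $p_1^{-\eta}$ has $v_1>p_1$. Those among them who prefer product 2 have mass
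\[
-\delta\int_{p_2}^\infty\!\!\int_0^\infty\frac{\partial}{\partial t}\big[k(p_1+t)\,k(s+t)\big]\,dt\,ds=\delta k_1h_2 .
\]
Demand for product 1 is therefore $D_1$, and symmetrically for product 2.

\medskip
\noindent\textit{Step 3: The retailer.} For $w\ge(1,1)$, profit is continuous on $(0,\infty]^2$ and tends to $-\infty$ as any price tends to zero. Hence an optimum exists. Every stocked product has a finite optimal price, because lowering $p_i$ from $\infty$ to a large value gains an amount of order $p_i^{1-\eta}$ and loses $O(h_i)$.

If only product $i$ is stocked, then $p_i=\rho w_i$. If both are, the first-order conditions for $\ell_i=(p_i-w_i)/p_i$ read
\[
\big(\eta+\delta p_i^{\eta+1}k_i'h_j\big)\ell_i-\delta p_i^\eta k_i\,p_jk_j\,\ell_j=1-\delta p_i^\eta k_ih_j .
\]
Their solution is $\ell_i(p)=1/\eta+O(\delta)$, and its derivatives with respect to log prices are $O(\delta)$. The equations $\log p_i=\log w_i-\log(1-\ell_i(p))$ thus define a contraction. So the optimum is unique and smooth in $(w,\delta)$, and $p_i=\rho w_i(1+O(\delta))$ uniformly in $w$. This verifies (ii) and (iii) of Lemma \ref{lem:pert}.

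\medskip
\noindent\textit{Step 4: The merger.} At $\delta=0$,
\[
\psi(v)=\frac{(\rho v)^{1-\eta}}{\eta},\qquad g(\psi)=(\eta-1)\psi-(\eta\psi)^\rho ,
\]
so (i) holds. The Nash product is proportional to $v^{\beta-\eta}(v-1)^{1-\beta}$, which is maximised at the $w_0$ defined above.

Stand-alone profits do not depend on $\delta$. The envelope theorem gives
\[
\phi(w)=-\frac{p_1k_1h_2+p_2k_2h_1}{\eta}\qquad\text{at }p=\rho w .
\]
By (\ref{eq:k}), at $(w_0,w_0)$ we have $\phi_{12}=\rho^2/\eta$ and $\phi=-2p_0h(p_0)/\eta$. Also $\psi'/\psi=-\eta/p_0$. Hence
\[
\Gamma=\frac{(1-\beta)\rho^2}{\eta}-\frac{\beta\eta\,h(p_0)}{p_0}>0,
\]
and Lemma \ref{lem:pert} completes the proof. \hfill$\square$

\section{An Example Showing That Proposition 2 Does Not Extend to Complements or to Own-Price Log-Concavity}

This appendix proves Proposition 4. Take a smooth decreasing function $k:[0,\infty)\to(0,1]$ that is proportional to $e^{-z}$ for large $z$, and let $H(z)=\int_0^zk$. In the model of Section 2, set $\tau=1$ and $\Phi(z)=1-z+\delta H(z)$, with $|\delta|$ small. Then
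\[
P_i(q)=1-q_i+\delta H(z),\qquad D_i(p)=\Phi^{-1}(\bar p)-(p_i-\bar p),
\]
where $\bar p$ is the average retail price.

If $\delta>0$, then $|\Phi'|<1$ and the products are strict gross complements. The function $\Phi$ is concave and decreasing, so its inverse is concave, and so is each $D_i$.

If $\delta<0$, the products are strict gross substitutes. We have $\partial D_i/\partial p_i=-1+O(\delta)$ and $D_i\,\partial^2D_i/\partial p_i^2=O(|\delta\,zk'(z)|)=O(\delta)$. So each demand is log-concave in its own price.

Revenue is $\sum_iq_i(1-q_i)+\delta J(z)$, where $J(z)=2zH(z)$ has bounded first and second derivatives. For small $|\delta|$, it is strictly concave with a negative definite Hessian. Moreover, $Q_i=\max\{0,(1-w_i)/2\}+O(\delta)$ uniformly, and $Q_i=0$ for $w_i\ge2$. Conditions (ii) and (iii) of Lemma \ref{lem:pert} follow. Condition (i) holds with
\[
\psi(v)=\frac{\max\{0,1-v\}^2}{4},\qquad g(\psi)=\sqrt\psi-2\psi .
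\]
Here $w_0=(1-\beta)/2$, and the corresponding quantity is $q_0=(1+\beta)/4$.

By the envelope theorem, $\phi=J(z)-J(q_1/2)-J(q_2/2)$, evaluated at $q_i=(1-w_i)/2$. At $(w_0,w_0)$,
\[
\phi_{12}=\frac{2k(q_0)+q_0k'(q_0)}{8},\qquad \phi=2q_0\big[H(q_0)-H(q_0/2)\big]\le q_0^2,\qquad \frac{\psi'}{\psi}=-\frac1{q_0}.
\]
Therefore
\[
\Gamma\le(1-\beta)\,\frac{2+q_0k'(q_0)}{8}+\frac\beta2 ,
\]
which is negative if $k$ is chosen steep enough at $q_0$. By Lemma \ref{lem:pert}, for small $|\delta|$ all price changes have the sign of $\delta$. Taking $\delta>0$ proves part (a), and taking $\delta<0$ proves part (b). \hfill$\square$

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Armstrong, M. and J. Vickers (2023): ``Multiproduct Cost Pass-Through: Edgeworth's Paradox Revisited,'' \emph{Journal of Political Economy}, 131.
\item Baye, I., V. von Schlippenbach and C. Wey (2018): ``One-Stop Shopping Behavior, Buyer Power and Upstream Merger Incentives,'' \emph{Journal of Industrial Economics}, 66.
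\item Caplin, A. and B. Nalebuff (1991): ``Aggregation and Imperfect Competition: On the Existence of Equilibrium,'' \emph{Econometrica}, 59.
\item Cournot, A. (1838): \emph{Recherches sur les principes math\'ematiques de la th\'eorie des richesses}, Paris: Hachette.
\item Edgeworth, F. Y. (1925): ``The Pure Theory of Monopoly,'' in \emph{Papers Relating to Political Economy}, vol.~1, London: Macmillan.
\item Froeb, L., S. Tschantz and G. Werden (2007): ``Vertical Restraints and the Effects of Upstream Horizontal Mergers,'' in \emph{The Political Economy of Antitrust}, Amsterdam: Elsevier.
\item Horn, H. and A. Wolinsky (1988): ``Bilateral Monopolies and Incentives for Merger,'' \emph{RAND Journal of Economics}, 19.
\item Hotelling, H. (1932): ``Edgeworth's Taxation Paradox and the Nature of Demand and Supply Functions,'' \emph{Journal of Political Economy}, 40.
\item Ide, E. (2024): ``Revisiting the Impact of Upstream Mergers with Downstream Complements and Substitutes,'' arXiv:2402.12575.
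\item Inderst, R. and C. Wey (2003): ``Bargaining, Mergers, and Technology Choice in Bilaterally Oligopolistic Industries,'' \emph{RAND Journal of Economics}, 34.
\item Koh, P. S. (2026): ``Demand Curvature and Pass-Through in Multiproduct Oligopoly,'' arXiv:2604.21423.
\item Kremer, M. and C. Snyder (2015): ``Preventives versus Treatments,'' \emph{Quarterly Journal of Economics}, 130.
\item Milliou, C. and E. Petrakis (2005): ``Upstream Horizontal Mergers, Bargaining, Vertical Contracts,'' Working Paper 05-15, Universidad Carlos III de Madrid.
\item Moorthy, S. (2005): ``A General Theory of Pass-Through in Channels with Category Management and Retail Competition,'' \emph{Marketing Science}, 24.
\item O'Brien, D. and G. Shaffer (2005): ``Bargaining, Bundling, and Clout: The Portfolio Effects of Horizontal Mergers,'' \emph{RAND Journal of Economics}, 36.
\item Salinger, M. (1991): ``Vertical Mergers in Multi-Product Industries and Edgeworth's Paradox of Taxation,'' \emph{Journal of Industrial Economics}, 39.
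\item Werden, G. (1996): ``A Robust Test for Consumer Welfare Enhancing Mergers among Sellers of Differentiated Products,'' \emph{Journal of Industrial Economics}, 44.
\end{list}

\end{document}
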